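# When Skew Reduces Variance: Near Instance-Optimal Targeted Frequency Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Count Mean Sketch (GCMS) of Jiang et al. is a locally private frequency oracle that can be tuned to a targeted relative frequency $\lambda$. For $\epsilon\ge1$ and large domains, the best known per-client variance for this task is $2\sqrt{\lambda(1-\lambda)e^{-\epsilon}}+\Theta(e^{-\epsilon})$. We give a non-interactive, exactly unbiased protocol that, for many clients, replaces $1-\lambda$ by a smaller *tail mass* $\tau$. Every other item contributes at most about $\lambda+e^{-\epsilon}$ to $\tau$, however popular it is. On skewed data the variance falls by a factor as large as $\Theta(e^{\epsilon/4})$. We also prove a lower bound for every histogram and every unbiased non-interactive protocol. On large domains, the two bounds are within a factor of two for all $\epsilon$, and their ratio tends to one when $\epsilon\to0$ or $e^\epsilon\lambda\tau\to\infty$. For the worst histogram with a given $\lambda$, we determine the asymptotically exact constant for every $\epsilon$.

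## 1. Introduction

Local Differential Privacy (LDP) lets a server learn statistics from clients who randomize their data before sending it. Its best-known application is frequency estimation, as in RAPPOR [5] and Apple's Count Mean Sketch [6]. Most frequency oracles decode in the same way [4]: each report supports a set of items, and the server counts the reports that support the queried item.

Jiang, Zhang, Lu, Du and Yan [1] analyze this estimator for their GCMS protocol. Their main utility result (Theorem 3) expresses its variance in terms of the histogram. Their Optimal Count Mean Sketch (OCMS, Lemma 1) then tunes the randomizer to an item $d$ held by a fraction $\lambda$ of the $n$ clients. To describe what tuning can achieve, put $c=e^\epsilon-1$ and

$$U(\lambda,\tau)=\frac{2e^\epsilon+2\sqrt{e^\epsilon(1+c\lambda)(1+c\tau)}}{c^2}.$$

Every choice of GCMS parameters has variance at least $nU(\lambda,1-\lambda)$ (Section 2.2). Pan [2] attains this value, up to rounding of the hash range. To our knowledge it is the best known guarantee for a targeted frequency on a large domain.

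Counting, however, discards information. A report that supports both $d$ and a much more popular item probably came from a holder of the popular item, so it should count less. We show how to discount such reports without introducing bias. If $P$ is the normalized histogram, the resulting variance is governed by the tail mass

$$\tau=\sum_{x\ne d}\frac{\beta P_x}{\beta+P_x},\qquad \beta=\lambda+\frac1c. \tag{1}$$

This is within a factor of two of $\sum_{x\neq d}\min(P_x,\beta)$. It is strictly less than $1-\lambda$ whenever $\lambda<1$.

The contributions are as follows, where $D$ is the domain size.

1. We introduce the Reweighted Count Mean Sketch (RCMS). It is non-interactive and exactly unbiased on every dataset. Its decoder needs no prior knowledge of the histogram (Theorem 2).

2. Tuned to a target $(\lambda,\tau)$, RCMS has variance at most $(1+o(1))\,nU(\lambda,\tau)$ once $n\gg e^{3\epsilon}\ln(nD)$ (Theorem 3). For suitable items of any Zipf law with exponent above one, the gain over [1, 2] is exponential in $\epsilon$ (Corollary 2).

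3. For every $n$ and $P$, every unbiased non-interactive protocol has average per-client variance at least $(1-6e^\epsilon/D)L(\lambda,\tau)$, where
$$L(\lambda,\tau)=\frac{e^\epsilon+1+c\tau+2\sqrt{(e^\epsilon+c^2\lambda)(1+c\tau)}}{c^2}\ \ge\ \max\Big\{\frac{U(\lambda,\tau)}2,\ U(\lambda,\tau)-\frac2c\Big\}.$$
The average is over samples from $P$ and relabelings of the items. If the other items are equally frequent, $L$ can be replaced by $U(\lambda,1-\lambda)$ (Theorem 4). Thus, on large domains, any improvement over [2] must depend on the rest of the histogram.

All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Privacy Model and Utility

Client $i\in\{1,\dots,n\}$ holds an item $d_i$ in a domain $\mathcal D$ of size $D\ge2$. The count of $x$ is $f(x)$. A randomizer $Q$ is $\epsilon$-LDP if $Q(F\mid x)\le e^\epsilon Q(F\mid x')$ for all inputs $x,x'$ and all events $F$. We assume $\epsilon>0$.

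A *non-interactive protocol* draws public randomness $\omega$ independently of the data. Given $\omega$, the clients independently apply $\epsilon$-LDP randomizers $Q_i^\omega$. The server computes $\hat f(d)$ as an arbitrary function of $\omega$ and the reports. The protocol is *unbiased* if $\mathbb E\hat f(d)=f(d)$ for every dataset and every $d$. As in [1], this expectation includes $\omega$.

For a distribution $P$ on $\mathcal D$, define

$$\mathrm{Risk}(P,d)=\tfrac1n\,\mathbb E\big(\hat f(d)-f(d)\big)^2,\qquad d_1,\dots,d_n\overset{\text{iid}}\sim P.$$

Let $\overline{\mathrm{Risk}}(P,d)$ be the average of $\mathrm{Risk}(\pi P,\pi d)$ over all permutations $\pi$ of $\mathcal D$. This models a designer who may know the frequencies but not which items have them. For protocols that treat items symmetrically, including GCMS and RCMS, the two risks coincide.

Throughout, $\lambda=P_d$, $\bar\lambda=1-\lambda$, and

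$$T(z)=\sum_{x\ne d}\frac{zP_x}{z+P_x}\qquad(z>0).$$

Thus $\tau=T(\beta)$. The function $T$ is nondecreasing and at most $\bar\lambda$, and $T(z)/z$ is nonincreasing.

### 2.2 The Counting Estimator

A GCMS client hashes its item to one of $m$ values and reports $s$ of these values. The true hash value is included with probability $p$. Write

$$\theta=\frac sm,\qquad t=\frac{\theta}{1-\theta},\qquad p=\frac{\theta e^\epsilon}{1+c\theta},$$

where the last equation is the privacy constraint. The estimator counts the reports supporting $d$, subtracts $n\theta$, and divides by $p-\theta$.

The count is a sum of $f(d)$ Bernoulli$(p)$ and $n-f(d)$ Bernoulli$(\theta)$ variables. Shared random hash functions create only nonnegative covariances between them. The variance is therefore at least $nV^{\rm cnt}$, where

$$V^{\rm cnt}=\frac{\lambda p(1-p)+\bar\lambda\theta(1-\theta)}{(p-\theta)^2}=\frac{2e^\epsilon+(1+c\lambda)/t+e^\epsilon(1+c\bar\lambda)t}{c^2}\ \ge\ U(\lambda,\bar\lambda). \tag{2}$$

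The expression in [1, Theorem 3] is also at least $nV^{\rm cnt}$, for any number of hash functions.

## 3. Related Works

### 3.1 Frequency Oracles and Their Optimality

Wang et al. [4] optimized unary encoding and local hashing for rare items, obtaining $U(0,1)=4e^\epsilon/c^2$. Subset selection [7] and its communication-efficient relatives [8, 9] address total squared error. Canonne and Gentle [10] study maximum error.

The closest upper bounds are those of Jiang et al. [1] and Pan [2, Theorem 3.6]. The expression $U(\lambda,1-\lambda)$ is due to Pan, who states it for items of frequency at most $\lambda\le1/2$.

The closest lower bound is Pan's exact result [3] for the worst-case *sum* of the variances over all items. Like that work, we combine a Cramér–Rao argument, random relabeling, and the extremal randomizers of Kairouz, Oh and Viswanath [17]. Our bound concerns a single item under each individual histogram.

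### 3.2 Exploiting Skew

Error bounds in terms of the tail of a histogram are classical for non-private sketches [11]. Under LDP, sparsity reduces the total error of distribution estimation [12]. Empirical Bayes post-processing [13] and likelihood-based decoding [14] also exploit structure, but their estimates are generally biased.

Zhang, Lin and Yin [15] separate frequent from infrequent items by sending a learned model to a second group of clients. Steinberger [16] obtains efficient estimators in parametric models, also through interaction. We use the familiar idea of a pilot sample, but only inside the decoder. Nothing learned from the pilot is sent to a client.

## 4. Reweighted Count Mean Sketch

### 4.1 The RCMS Framework

**Preparation.** Fix integers $1\le s\le m/2$, and let $\theta,t,p$ be as in Section 2.2. Public randomness gives each client its own independent, uniformly random hash function $h_i:\mathcal D\to\mathbb Z_m$.

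**Phase 1: On-device operations.** A message $y\in\mathbb Z_m$ from client $i$ *supports* $x$ if $(h_i(x)-y)\bmod m<s$. The client draws one message. Each of the $s$ messages supporting $d_i$ has probability $e^\epsilon/(m+cs)$, and each other message has probability $1/(m+cs)$.

This is the GCMS randomizer with cyclic intervals in place of arbitrary subsets. It is a variant of local hashing [4, 8]. Let $S_i$ be the set of items supported by the message, and put

$$\phi_x(S)=\frac{\mathbf 1\{x\in S\}-\theta}{p-\theta}.$$

The counting estimator is $\sum_i\phi_d(S_i)$.

**Phase 2: Server's pilot estimate.** Let $r=(\ln(4nD)/n)^{1/3}$, and assume $r\le1$. The server picks a uniformly random set $I$ of $n_0=\lceil nr\rceil$ reports. With $\xi=\sqrt2\,r/(p-\theta)$, it computes

$$\hat P_x=\Big(\frac1{n_0}\sum_{i\in I}\phi_x(S_i)-\xi\Big)_+,\qquad \hat\mu=\Big(1-\sum_x\hat P_x\Big)_+ .$$

**Phase 3: Server's frequency estimation.** For discounts $b_x\in[0,1]$, define the weight

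$$W_b(S)=\prod_{x\ne d,\ x\in S}(1-b_x)\prod_{x\ne d,\ x\notin S}(1+tb_x).$$

To estimate $f(d)$, the server finds the positive solution of

$$\hat z=\hat P_d+2\xi+\frac{1+t}c+t\hat\mu+t\sum_{x\ne d}\frac{\hat z\hat P_x}{\hat z+\hat P_x}. \tag{3}$$

The solution exists and is unique, because the right side divided by $\hat z$ decreases strictly from $\infty$ to $0$. The server sets $b_x=\hat P_x/(\hat z+\hat P_x)$ and returns

$$\hat f(d)=\sum_{i\in I}\phi_d(S_i)+\sum_{i\notin I}\phi_d(S_i)W_b(S_i). \tag{4}$$

### 4.2 Theoretical Analysis of RCMS

**Theorem 1 (Privacy of RCMS).** *The randomizer is $\epsilon$-LDP for every fixed hash function and sends $\lceil\log_2m\rceil$ bits. Over the hash function and the client's coins, the events $\{x\in S_i\}$ are independent. They have probability $p$ for $x=d_i$ and probability $\theta$ otherwise.*

We first compute the variance for fixed discounts. Put

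$$\kappa=\frac{1+e^\epsilon t}{ct}=1+\frac1{c\theta},\qquad z_0=\lambda+\frac{1+t}c .$$

**Lemma 1.** *For any fixed $b$ and any input $x$, the variable $\phi_dW_b$ has mean $\mathbf 1\{x=d\}$. Its average variance $v(b)=\sum_xP_x\mathrm{Var}_x(\phi_dW_b)$ is*

$$v(b)=\kappa\Big[z_0+t\sum_{x\ne d}\frac{P_x(1-b_x)^2}{1+tb_x^2}\Big]\prod_{x\ne d}(1+tb_x^2)-\lambda. \tag{5}$$

Taking $b=0$ gives $V^{\rm cnt}=\kappa(z_0+t\bar\lambda)-\lambda$. Now let $z_*$ be the unique positive solution of $z=z_0+tT(z)$, and define

$$V=\kappa z_*-\lambda=V^{\rm cnt}-\kappa t\sum_{x\ne d}\frac{P_x^2}{z_*+P_x}. \tag{6}$$

**Theorem 2 (Utility of RCMS).** *Suppose $e^{-\epsilon}/2\le t\le1$ and $r\le1$. For every dataset and every item $d$, the estimator (4) is unbiased. With $P=f/n$,*

$$\mathrm{Var}[\hat f(d)]\le\min\Big\{(1+50e^\epsilon r)\,nV,\ \ (n+n_0+6e^\epsilon)\,V^{\rm cnt}\Big\}.$$

*The same bound holds for $n\cdot\mathrm{Risk}(P,d)$ under every distribution $P$.*

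In [1, Theorem 3], the squared frequencies of the other items increase the variance. In (6) they decrease it. The second bound in Theorem 2 limits the cost of reweighting when the pilot is too small to be informative.

### 4.3 Optimal RCMS for Targeted Frequency Estimation

For a target $(\lambda,\tau)$, set

$$t_*=\sqrt{\frac{1+c\lambda}{e^\epsilon(1+c\tau)}}\in[e^{-\epsilon},1].$$

**Theorem 3 (Targeted variance).** *Let the item $d$ have relative frequency $\lambda$ and tail mass $\tau$.*

*(a) If $t=\rho t_*$, then*
$$V\le\frac{\rho+\rho^{-1}}2\,U(\lambda,\tau)+\frac{(\rho^2-1)_+}c .$$

*(b) Let $0<\eta\le1/3$, $m=\lceil(e^\epsilon+1)/\eta\rceil$ and $s=\lfloor mt_*/(1+t_*)\rfloor$. If $n\ge\ln(4nD)$, then*
$$\mathrm{Var}[\hat f(d)]\le(1+3\eta^2)\Big(1+50e^\epsilon\Big(\frac{\ln(4nD)}n\Big)^{1/3}\Big)\,n\,U(\lambda,\tau).$$
*The same bound holds for $n\cdot\mathrm{Risk}(P,d)$. Each message has $\epsilon\log_2e+\log_2(1/\eta)+O(1)$ bits.*

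**Remark 1.** OCMS is tuned with a guess of $\lambda$, and RCMS with guesses of $\lambda$ and $\tau$. Neither needs the identity of any item. By part (a), constant-factor errors in the guesses cost only a constant factor. Without a guess of $\tau$, one can tune for $\tau=\bar\lambda$. Equations (2) and (6) then still give $V<U(\lambda,\bar\lambda)$ for every $\lambda<1$.

## 5. A Lower Bound for Every Histogram

The next theorem allows public randomness, unlimited communication, different randomizers for different clients, and nonlinear estimators.

**Theorem 4 (Lower bound).** *For every unbiased non-interactive $\epsilon$-LDP protocol and all $n$, $P$ and $d$,*

$$\overline{\mathrm{Risk}}(P,d)\ge\Big(1-\frac{6e^\epsilon}D\Big)L(\lambda,\tau).$$

*If $P_x=\bar\lambda/(D-1)$ for all $x\ne d$, the same inequality holds with $U(\lambda,\bar\lambda)$ in place of $L(\lambda,\tau)$.*

**Corollary 1 (Near instance-optimality).** *Write $U=U(\lambda,\tau)$ and $L=L(\lambda,\tau)$. Then*

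$$U-L\le\frac2c,\qquad \frac UL\le1+\min\Big\{1,\ \frac c2,\ \frac1{\sqrt{c\lambda\tau}}\Big\}.$$

*For $\epsilon\ge1$, both $U$ and $L$ equal $2\sqrt{\lambda\tau e^{-\epsilon}}+\Theta(e^{-\epsilon})$.*

*Suppose $e^\epsilon/D\to0$ and $e^{3\epsilon}\ln(nD)/n\to0$. Uniformly in $(P,d)$, the infimum of $\overline{\mathrm{Risk}}(P,d)$ over unbiased non-interactive protocols lies between $(1-o(1))L$ and $(1+o(1))U$. The minimax risk over all $(P,d)$ with $P_d=\lambda$ is $(1+o(1))U(\lambda,1-\lambda)$.*

## 6. Discussion

### 6.1 Size of the Improvement

**Corollary 2 (Skewed data).** *Let $\epsilon\ge1$. In both cases below, $U(\lambda,\tau)=\Theta(e^{-\epsilon})$.*

*(a) Suppose $P$ has $O(1)$ nonzero entries and $\lambda=e^{-\epsilon/2}$. Then $U(\lambda,\bar\lambda)/U(\lambda,\tau)=\Theta(e^{\epsilon/4})$.*

*(b) Suppose $P_j\propto j^{-\alpha}$ for a fixed $\alpha>1$, and $d$ has rank $\lceil e^{\epsilon/(2\alpha-1)}\rceil\le D$. Then this ratio is $\Theta(e^{(\alpha-1)\epsilon/(4\alpha-2)})$.*

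The table evaluates the limiting per-client variances for $\lambda=0.05$, with the remaining mass split equally among three items. The entries come from the formulas, not from experiments.

| $\epsilon$ | Best counting estimator, $U(\lambda,\bar\lambda)$ | RCMS, $U(\lambda,\tau)$ | Lower bound, $L(\lambda,\tau)$ |
|---|---|---|---|
| 4 | $1.09\times10^{-1}$ | $6.93\times10^{-2}$ | $5.36\times10^{-2}$ |
| 8 | $8.69\times10^{-3}$ | $3.64\times10^{-3}$ | $3.35\times10^{-3}$ |
| 12 | $1.09\times10^{-3}$ | $4.11\times10^{-4}$ | $4.06\times10^{-4}$ |

### 6.2 Remarks for Implementation

**Hashing.** The utility analysis uses a fully random hash function for each client, whereas [2] needs only pairwise independence. The stated message length assumes that these functions are shared with the server. Privacy does not depend on the quality of the hash functions.

**Server cost.** The server keeps the individual reports. The pilot takes $O(n_0D)$ hash evaluations. A query takes $O(n(1+H))$ more, where $H$ is the number of items with $\hat P_x>0$.

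**Sample size.** The factor $1+50e^\epsilon r$ is not optimized, and it is close to one only for very large $n$. If discounts are available from an earlier collection, the pilot can be dropped. The estimator is then unbiased with variance exactly $nv(b)$ for every $n$, even if the earlier data are out of date.

## 7. Conclusion

On large domains, the variance of targeted LDP frequency estimation is determined up to a factor of two by the item's frequency and its tail mass. Discounting reports that support popular items attains this variance without interaction or bias. The leading constant is exact for the worst histogram, as $\epsilon\to0$, and as $e^\epsilon\lambda\tau\to\infty$. The exact constant for a general histogram outside these regimes remains open.

## References

[1] B. Jiang, W. Zhang, D. Lu, J. Du, Q. Yan. When focus enhances utility: Target range LDP frequency estimation and unknown item discovery. arXiv:2412.17303; NDSS 2026. Theorem numbers refer to the arXiv version of December 2024.

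[2] M. Pan. Count-mean sketch as an optimized framework for frequency estimation with local differential privacy. arXiv:2406.03785.

[3] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.

[4] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

[5] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS, 2014.

[6] Apple Differential Privacy Team. Learning with privacy at scale. 2017.

[7] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Trans. Inf. Theory, 2018.

[8] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.

[9] V. Feldman, J. Nelson, H. Nguyen, K. Talwar. Private frequency estimation via projective geometry. ICML, 2022.

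[10] C. Canonne, A. Gentle. Locally private histograms in all privacy regimes. ITCS, 2025.

[11] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[12] J. Acharya, P. Kairouz, Y. Liu, Z. Sun. Estimating sparse discrete distributions under local privacy and communication constraints. arXiv:2011.00083.

[13] J. Jia, N. Z. Gong. Calibrate: Frequency estimation and heavy hitter identification with local differential privacy via incorporating prior knowledge. arXiv:1812.02055.

[14] E. ElSalamouny, C. Palamidessi. Generalized iterative Bayesian update and applications to mechanisms for privacy protection. EuroS&P, 2020.

[15] M. Zhang, S. Lin, L. Yin. Local differentially private frequency estimation based on learned sketches. arXiv:2211.01138.

[16] L. Steinberger. Efficiency in local differential privacy. Ann. Statist., 2024.

[17] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.

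[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## Appendix A. Proofs of Theorem 1 and Lemma 1

**Theorem 1.** Under every input, each message has probability $1/(m+cs)$ or $e^\epsilon/(m+cs)$. This gives privacy. The message supports $d_i$ with probability $se^\epsilon/(m+cs)=p$. The values $h_i(x)$ for $x\ne d_i$ are independent and uniform, and they are independent of $h_i(d_i)$ and the message. So each other item is supported independently with probability $\theta$. ∎

**Lemma 1.** The variable $\phi_d$ depends only on coordinate $d$, and $W_b$ only on the other coordinates. They are therefore independent. Under an input $x\ne d$, the mean of $\phi_d$ is $0$. Under input $d$ it is $1$, and each factor of $W_b$ has mean $\theta(1-b_x)+(1-\theta)(1+tb_x)=1$. This proves the first claim.

Let $\mathbb E_0$ denote expectation when the indicators $s_x=\mathbf 1\{x\in S\}$ are independent Bernoulli$(\theta)$. If the input is drawn from $P$, the density of $S$ relative to this law is

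$$\frac{1+c\lambda s_d+cY}{1+c\theta},\qquad Y=\sum_{x\ne d}P_xs_x .$$

We have $p-\theta=c\theta(1-\theta)/(1+c\theta)$. Averaging over $s_d$ first gives

$$v(b)+\lambda=\frac{1+c\theta}{c^2\theta(1-\theta)}\,\mathbb E_0\big[(1+c(1-\theta)\lambda+cY)W_b^2\big]=\kappa\,\mathbb E_0\Big[\Big(z_0+\frac Y{1-\theta}\Big)W_b^2\Big].$$

The square of the factor of $W_b$ at $x$ has mean $1+tb_x^2$. Its product with $s_x$ has mean $\theta(1-b_x)^2$. Independence now gives (5). ∎

## Appendix B. Proof of Theorem 2

Put $z_1=z_0+t\bar\lambda$. Since $\kappa\ge1$, $t\le1$ and $z_*\ge z_0\geq\lambda+1/c$,

$$V\ge\kappa(z_*-\lambda)\ge\kappa/c,\qquad V^{\rm cnt}\le V+\kappa t\le e^\epsilon V. \tag{7}$$

**Step 1: a bound for every pilot.** Define

$$u=t\sum_{x\ne d}b_x^2,\qquad F=z_0+t\sum_{x\ne d}P_x(1-b_x)^2 .$$

Lemma 1 gives $v(b)+\lambda\le\kappa e^uF$. Dividing (3) by $\hat z$ shows that $u\le t\sum_{x\neq d} b_x\le1$. Also $F\le z_1\le1+2/c$. By (7),

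$$v(b)\le e(c+2)V\le6e^\epsilon V. \tag{8}$$

**Step 2: the pilot is usually accurate.** We use Hoeffding's inequality [18]. An average of $n_0$ independent variables, each in an interval of length $w$, deviates from its mean by more than $a$ with probability at most $2e^{-2n_0a^2/w^2}$. The same bound holds for sampling without replacement.

Apply it with $a=\xi/2$ twice. First apply it to the indicators $\mathbf 1\{d_i=x\}$, $i\in I$, with $w=1$. Then condition on the pilot's items and apply it to $\phi_x(S_i)$, with $w=1/(p-\theta)$. Each failure probability is at most $2e^{-n_0r^2}\le1/(2nD)$.

So with probability at least $1-1/n$, every pilot average is within $\xi$ of $P_x$. On this event, which we call good,

$$0\le\Delta_x:=P_x-\hat P_x\le2\xi\quad\text{for all }x,\qquad \hat\mu=\sum_x\Delta_x .$$

**Step 3: the variance for a good pilot.** The definition of $b_x$ gives

$$\hat P_x(1-b_x)^2=\frac{\hat z\hat P_x}{\hat z+\hat P_x}-\hat zb_x^2 .$$

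Combine this with $\lambda\le\hat P_d+2\xi$, $\sum_{x\ne d}\Delta_x(1-b_x)^2\le\hat\mu$ and (3). The result is $F\le\hat z(1-u)$. Since $e^u(1-u)\le1$,

$$v(b)\le\kappa\hat z-\lambda. \tag{9}$$

The same inequality gives $(e^u-1)F\le u\hat z$. On the other hand, $P_x\ge\hat P_x\ge\hat zb_x$ implies

$$z_1-F=t\sum_{x\ne d}P_xb_x(2-b_x)\ge u\hat z.$$

Hence $e^uF\le z_1$, and so

$$v(b)\le V^{\rm cnt}. \tag{10}$$

Next we compare $\hat z$ with $z_*$. For $x\ne d$,

$$\Delta_x+\frac{\hat z\hat P_x}{\hat z+\hat P_x}-\frac{\hat zP_x}{\hat z+P_x}
=\Delta_x\Big(1-\frac{\hat z^2}{(\hat z+P_x)(\hat z+\hat P_x)}\Big)\le\frac{4\xi P_x}{\hat z+P_x}.$$

Also $\hat P_d+t\Delta_d\le\lambda$. Substituting into (3),

$$\hat z\le z_0+2\xi+(\hat z+4\xi)\,\frac{tT(\hat z)}{\hat z}.$$

Suppose $\hat z>z_*$. Then $tT(\hat z)/\hat z\le tT(z_*)/z_*=1-z_0/z_*$, so $\hat zz_0/z_*\le z_0+6\xi$. It follows that

$$\hat z-z_*\le6\xi\frac{z_*}{z_0}\le6\xi\frac{z_*-\lambda}{z_0-\lambda}\le6c\xi(z_*-\lambda).$$

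This bound is trivial if $\hat z\le z_*$. By (7) and (9), $v(b)\le(1+6c\xi)V$.

The quantity $c/(p-\theta)=1/t+1+e^\epsilon+e^\epsilon t$ is convex in $t$. It is at most $4.5e^\epsilon$ at both ends of $[e^{-\epsilon}/2,1]$. Therefore, for a good pilot,

$$v(b)\le(1+39e^\epsilon r)V. \tag{11}$$

**Step 4: combining the reports.** Write

$$\hat f(d)-f(d)=\sum_{i\in I}\big(\phi_d(S_i)-\mathbf 1\{d_i=d\}\big)+\sum_{i\notin I}\big(\phi_d(S_i)W_b(S_i)-\mathbf 1\{d_i=d\}\big).$$

The first sum has mean zero and second moment $n_0V^{\rm cnt}$. Condition on $I$ and on the pilot's items and reports. Then $b$ is fixed, and by Lemma 1 the terms of the second sum are independent with mean zero. So $\hat f(d)$ is unbiased and the two sums are uncorrelated.

For a fixed dataset, the conditional variance of the second sum is at most the corresponding sum over all clients, which is $nv(b)$. For independent samples from $P$, it equals $(n-n_0)v(b)$. In both cases,

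$$\mathbb E(\hat f(d)-f(d))^2\le n_0V^{\rm cnt}+n\,\mathbb Ev(b).$$

By (8), pilots that are not good contribute at most $6e^\epsilon V$ to the last term. The first bound of the theorem follows from (7), (11), $n_0\le2nr$ and $nr\ge1$. The second follows from (10) and $V\le V^{\rm cnt}$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** Let $T_*=T(z_*)$ and $\delta=T_*-\tau$. Since $z_*>\beta$, we have $\delta\ge0$. Substituting $z_*=z_0+t(\tau+\delta)$ into (6) gives

$$c^2V=\frac{1+c\lambda}t+e^\epsilon(1+c\tau)t+1+e^\epsilon+c(\lambda+\tau)+c(1+e^\epsilon t)\delta. \tag{12}$$

We claim that

$$e^\epsilon t\,\delta\le\rho^2(\bar\lambda-T_*). \tag{13}$$

This is trivial if $\bar\lambda=0$, so assume $\bar\lambda>0$. Put $g=z_*-\beta=t(1+cT_*)/c$. By the definition of $t_*$ and the inequality $T_*\ge\tau$,

$$e^\epsilon tg=\rho^2\beta\,\frac{1+cT_*}{1+c\tau}\le\rho^2\beta\,\frac{T_*}\tau .$$

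By Cauchy–Schwarz,

$$\frac{d}{dz}\,\frac z{T(z)}=\frac{\sum_{x\ne d}P_x/(z+P_x)^2}{\big(\sum_{x\ne d}P_x/(z+P_x)\big)^2}\ge\frac1{\bar\lambda}.$$

Integrating from $\beta$ to $z_*$ gives $z_*/T_*-\beta/\tau\ge g/\bar\lambda$. This rearranges to

$$\delta\le\frac{g\tau}\beta\cdot\frac{\bar\lambda-T_*}{\bar\lambda}.$$

Multiply by $e^\epsilon t$ and use $T_*\le\bar\lambda$ to obtain (13).

By (13), $(1+e^\epsilon t)\delta\le\bar\lambda-\tau+(\rho^2-1)_+$. Inserting this into (12) yields

$$c^2V\le2e^\epsilon+(\rho+\rho^{-1})\sqrt{e^\epsilon(1+c\lambda)(1+c\tau)}+c(\rho^2-1)_+ ,$$

which implies (a).

**Part (b).** Let $\theta_*=t_*/(1+t_*)\in[1/(e^\epsilon+1),1/2]$. The choice of $m$ and $s$ gives $(1-\eta)\theta_*\le\theta\le\theta_*$. Hence $1-\theta\le(1+\eta)(1-\theta_*)$, and

$$\frac12\le\frac{1-\eta}{1+\eta}\le\rho\le1 .$$

So Theorem 2 applies. Finally, $(\rho+\rho^{-1})/2\le(1+\eta^2)/(1-\eta^2)\le1+3\eta^2$, and (b) follows from (a). ∎

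## Appendix D. Proof of Theorem 4

The tail mass enters through the following lemma. Write $P(S)=\sum_{x\in S}P_x$.

**Lemma 2.** *Let $S$ be a uniformly random subset of $\mathcal D\setminus\{d\}$ of a fixed size, and let $\vartheta=|S|/(D-1)$. For $z>0$,*
$$\mathbb E\frac1{z+P(S)}\le\frac1{z+\vartheta T(z)}.$$

*Proof.* Call the left side $a$. The case $\vartheta=0$ is trivial.

For $x\ne d$, obtain $S_x$ from $S$ by deleting $x$ if it is present, and a uniformly random element otherwise. By symmetry, $S_x$ has the law of $S\setminus\{x\}$ conditioned on $x\in S$. Therefore

$$1=za+\vartheta\sum_{x\ne d}\mathbb E\frac{P_x}{z+P_x+P(S_x)}\ge za+\vartheta\sum_{x\ne d}\frac{zP_x}{z+P_x}\,\mathbb E\frac1{z+P(S_x)}.$$

The inequality uses $(z+P_x)(z+Y)\ge z(z+P_x+Y)$ for $Y\ge0$. Since $S_x\subseteq S$, each expectation on the right is at least $a$. ∎

We may assume that $D\ge6e^\epsilon$ and that the risk is finite. Likelihood ratios between datasets are at most $e^{n\epsilon}$, so the estimators are square integrable under every dataset. The parameters $J>0$ and $\gamma\in[0,1]$ will be chosen below. Put $\sigma=1-\gamma$.

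**Step 1: a covariance bound.** Let $\nu_i^\omega=D^{-1}\sum_xQ_i^\omega(\cdot\mid x)$, and let $\ell_{i,x}$ be the density of $Q_i^\omega(\cdot\mid x)$ relative to $\nu_i^\omega$. Almost everywhere, the vector $\ell_i$ has coordinate average $1$ and coordinate ratios at most $e^\epsilon$. At the report $y_i$, define

$$\psi_i=\frac{\ell_{i,d}(y_i)-\gamma}{\sum_xP_x\ell_{i,x}(y_i)},\qquad M=\frac1n\sum_i\mathbb E\psi_i^2 .$$

Multiplication by $\psi_i$ replaces the law of $y_i$ by the signed measure $Q_i^\omega(\cdot\mid d)-\gamma\nu_i^\omega$. Given $\omega$, the $\psi_i$ are independent with the constant mean $\sigma$. They are therefore uncorrelated.

Unbiasedness on all datasets gives $\mathbb E[\hat f(d)\psi_i]=\sigma(n-1)\lambda+1-\gamma/D$. Hence

$$\mathrm{Cov}(\hat f(d),\psi_i)=1-\gamma/D-\sigma\lambda .$$

It also gives $\mathrm{Var}[\hat f(d)]=n\,\mathrm{Risk}(P,d)+n\lambda\bar\lambda$ when the data are sampled from $P$. Expanding $\mathrm{Var}(\hat f(d)-J\sum_i\psi_i)\ge0$, we obtain

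$$\mathrm{Risk}(P,d)+\lambda\ge2J(1-\gamma/D)-J^2M+(\lambda-J\sigma)^2 .$$

Drop the last term and average over relabelings, writing $\overline M$ for the average of $M$:

$$\overline{\mathrm{Risk}}(P,d)+\lambda\ge2J(1-\gamma/D)-J^2\overline M. \tag{14}$$

**Step 2: reduction to subsets.** For a positive vector $\ell$ with coordinate average $\bar\ell$, put

$$\Lambda(\ell)=\mathbb E_\pi\frac{(\ell_{\pi d}-\gamma\bar\ell)^2}{\sum_xP_x\ell_{\pi x}} .$$

Then $\overline M=n^{-1}\sum_i\mathbb E_\omega\int\Lambda(\ell_i)\,d\nu_i^\omega$. The function $\Lambda$ is convex, since $(a,b)\mapsto a^2/b$ is convex for $b>0$.

Each likelihood vector is a positive multiple of a point of the cube $[1,e^\epsilon]^{\mathcal D}$. It is therefore a nonnegative combination of the vectors $(\mathbf 1+c\mathbf 1_S)/(1+c|S|/D)$, $S\subseteq\mathcal D$. All these vectors have coordinate average $1$, so the combination is convex. Consequently

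$$\overline M\le\max_{\theta\in\{0,1/D,\dots,1\}}M_\theta,$$

where

$$M_\theta=\frac1{1+w}\Big[\theta(c+a)^2\,\mathbb E\Big(\frac1{A+cY}\,\Big|\,d\in S\Big)+(1-\theta)a^2\,\mathbb E\Big(\frac1{1+cY}\,\Big|\,d\notin S\Big)\Big]. \tag{15}$$

Here $S$ is a uniformly random subset of size $\theta D$, and

$$Y=P(S\setminus\{d\}),\qquad A=1+c\lambda,\qquad w=c\theta,\qquad a=1-\gamma(1+w).$$

A term conditioned on a null event is omitted.

**Step 3: general histograms.** Put $\chi=c\tau/(AD)\le1/2$. Given $d\in S$, each other item lies in $S$ with probability at least $\theta-1/D$. Lemma 2 at $z=\beta=A/c$ bounds the first expectation in (15) by

$$\frac1{A+w\tau-c\tau/D}\le\frac1{(1-\chi)(A+w\tau)}.$$

Given $d\notin S$, that probability is at least $\theta$. Also $T(1/c)\ge\tau/A$, because $T(z)/z$ is nonincreasing. Lemma 2 at $z=1/c$ then bounds the second expectation by $A/(A+w\tau)$. Since $\theta+A(1-\theta)\le A$,

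$$(1-\chi)M_\theta\le\frac{w(c+2a)+Aa^2}{(1+w)(A+w\tau)}. \tag{16}$$

Set $G=1+cA=e^\epsilon+c^2\lambda$ and $B=c+2-A\geq1$, and choose

$$\zeta=\frac{1+\sqrt{G(1+c\tau)}}c,\qquad \gamma=\frac{1+\zeta}{A+\zeta},\qquad J=\frac{(A+\zeta)^2}G .$$

These quantities satisfy

$$G\tau=c\zeta^2-2\zeta-A,\qquad G-(A-1)^2=AB,\qquad (A+\zeta)a=A-1-(1+\zeta)w. \tag{17}$$

By the third relation, $(A+\zeta)^2[w(c+2a)+Aa^2]$ equals

$$A(A-1)^2+\big[c(A+\zeta)^2-2(A-1)^2\zeta\big]w+(1+\zeta)(A\zeta-A-2\zeta)w^2 .$$

Comparing coefficients of $w$ with the help of the first two relations gives the identity

$$G(1+w)(A+w\tau)-(A+\zeta)^2\big[w(c+2a)+Aa^2\big]=B(\zeta w-A)^2\ge0 .$$

Thus (16) implies

$$(1-\chi)M_\theta\le1/J\quad\text{for every }\theta. \tag{18}$$

The first relation in (17) also gives $J=\zeta^2-A\tau=(2\zeta+A+\tau)/c$. Hence $J-\lambda=L(\lambda,\tau)$.

**Step 4: equally frequent other items.** In this case $Y$ is constant under each conditioning in (15). It is at least $(\theta-1/D)\bar\lambda$ in the first and at least $\theta\bar\lambda$ in the second.

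Redefine $\chi=c\bar\lambda/(AD)\le1/2$. Let $X$ equal $e^\epsilon/(1+w)$ with probability $\theta$ and $1/(1+w)$ otherwise, so that $\mathbb EX=1$. Then

$$(1-\chi)M_\theta\le\mathbb E\frac{(X-\gamma)^2}{\lambda X+\bar\lambda}=\sigma^2+(1-\sigma\lambda)^2\,\mathbb E\frac{(X-1)^2}{\lambda X+\bar\lambda}.$$

The equality uses $X-\gamma=\sigma(\lambda X+\bar\lambda)+(1-\sigma\lambda)(X-1)$. Direct calculation, followed by Cauchy–Schwarz, gives

$$\mathbb E\frac{(X-1)^2}{\lambda X+\bar\lambda}=\frac{c^2\theta(1-\theta)}{\big(A(1-\theta)+e^\epsilon\theta\big)\big(B\theta+1-\theta\big)}\le\frac{c^2}{(\sqrt{AB}+e^{\epsilon/2})^2}=:\frac1\Sigma .$$

Since $AB=e^\epsilon+c^2\lambda\bar\lambda$, we have $\Sigma=U(\lambda,\bar\lambda)+\lambda\bar\lambda$. Choose $J=\Sigma+\lambda^2$ and $\sigma=\lambda/J\in[0,1]$. Then

$$\sigma^2+\frac{(1-\sigma\lambda)^2}\Sigma=\frac{\lambda^2+\Sigma}{J^2}=\frac1J.$$

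So (18) holds again, now with $J-\lambda=U(\lambda,\bar\lambda)$.

**Step 5: conclusion.** In either case put $K=J-\lambda$, and note that $K\ge1/c$. By (14), (18) and $1/(1-\chi)\le1+2\chi$,

$$\overline{\mathrm{Risk}}(P,d)\ge K-\frac{2J}D\Big(1+\frac cA\Big).$$

Finally, $J\le K+1\le e^\epsilon K$ and $Jc/A\le cK+1\le2cK$. The right side is therefore at least $(1-6e^\epsilon/D)K$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

**Corollary 1.** With $A$ and $G$ as above, $e^\epsilon A=G+c\lambda$ and $1+c\tau\le G$. Therefore

$$c^2(U-L)=c(1-\tau)+2\sqrt{1+c\tau}\,\big(\sqrt{G+c\lambda}-\sqrt G\big)\le c(1-\tau+\lambda)\le2c .$$

Since $e^\epsilon A\le2G$, comparing terms gives $U\le2L$. The definitions and $\lambda+\tau\le1$ also give

$$L\ge\frac4{c^2},\qquad \frac{e^\epsilon}{c^2}+2\sqrt{\frac{\lambda\tau}c}\le L\le U\le\frac{4e^\epsilon}{c^2}+\frac{2\sqrt{e^\epsilon\lambda\tau}}c. \tag{19}$$

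These imply the remaining ratio bounds and the estimate for $\epsilon\ge1$. The bounds on the optimal risk follow from Theorem 4 and from Theorem 3(b) with $\eta\to0$.

For the minimax statement, tune $(m,s)$ as in Theorem 3(b) for the target $(\lambda,\bar\lambda)$. By (2), $V\le V^{\rm cnt}\le(1+3\eta^2)U(\lambda,\bar\lambda)$ whenever $P_d=\lambda$. Theorem 2 gives the upper bound, and the second part of Theorem 4 gives the lower bound. ∎

**Corollary 2.** In both cases $\beta=O(\lambda)$ and $\bar\lambda=\Theta(1)$. In (a), $\tau=O(\beta)$, so $\lambda\tau=O(e^{-\epsilon})$. In (b), $\lambda=\Theta(e^{-\alpha\epsilon/(2\alpha-1)})$ and

$$\tau\le\sum_{j\ge1}\min(\beta,j^{-\alpha})\le\int_0^\infty\min(\beta,u^{-\alpha})\,du=\frac\alpha{\alpha-1}\beta^{1-1/\alpha}.$$

So again $\lambda\tau=O(\lambda^{2-1/\alpha})=O(e^{-\epsilon})$.

By (19), $U(\lambda,\tau)=\Theta(e^{-\epsilon})$ and $U(\lambda,\bar\lambda)=\Theta(\sqrt{\lambda e^{-\epsilon}})$. Substituting the two values of $\lambda$ gives the stated ratios. ∎
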